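# Global optimization of sums of generalized polynomial ratios of bounded size in time quasi-linear in the number of digits

Claude

*Autonomous unpublished manuscript*

**Abstract** We give a deterministic algorithm for minimizing a sum of ratios of generalized polynomials, with real exponents, under generalized polynomial constraints on a positive box. Let $s$ bound the numbers of variables, ratios, constraints and terms, and the absolute values of the exponents and of the logarithms of the box bounds. Let the coefficients be at most $2^L$ in absolute value, and the denominators at least $2^{-L}$ in absolute value on the feasible set. The algorithm either proves infeasibility or finds a point that violates the constraints, and exceeds the optimal value, by at most $\epsilon$. It generates at most $C(s)$ nodes, whatever $\epsilon$ and the coefficients are, and uses at most $C(s)B\log^2B$ bit operations, where $B=L+\lceil\log_2(1/\epsilon)\rceil+4$. For fixed $s$, this is the order of the best known cost of evaluating one real power to $B$ digits. No constraint qualification or isolation of minimizers is needed. If strictly feasible points approach the optimal value, an exactly feasible $\epsilon$-optimal point is found in time of the same order, with a constant depending on the instance. The constant $C(s)$ comes from a compactness argument and is not estimated.

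**Keywords** Global optimization · Generalized polynomial · Sum of ratios · Bit complexity · Cluster problem · Weierstrass preparation

## 1 Introduction

The subject of this paper is the problem

$$
(\mathrm P)\quad\begin{cases}\min & h(x)=\displaystyle\sum_{j=1}^p a_j\frac{n_j(x)}{d_j(x)}\\ \text{s.t.} & g_k(x)\le0,\quad k=1,\dots,M,\\ & x\in X=\{x\mid 0<\underline x_i\le x_i\le\overline x_i,\ i=1,\dots,N\}.\end{cases}
$$

Each of $n_j,d_j,g_k$ is a generalized polynomial, that is, a finite sum of terms $b\prod_i x_i^{\gamma_i}$ with real $b$ and $\gamma_i$. We write $v^*$ for the optimal value, with $v^*=+\infty$ if (P) is infeasible.

Shen and Yuan (2007) treated (P), for positive numerators and denominators, by branch and bound with linear relaxations. Their Theorem 2 asserts finite termination for a tolerance $\epsilon>0$ and optimality of accumulation points for $\epsilon=0$. It gives no rate, and the proof of the first assertion starts from the hypothesis that the algorithm stops. Related algorithms were given by Wang et al. (2010) and Jiao et al. (2013). Methods of this kind are exposed to the cluster problem (Du and Kearfott 1994; Wechsung et al. 2014): on degenerate instances the number of nodes can grow like a power of $1/\epsilon$.

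Better dependence on $\epsilon$ is available by other means. For ordinary polynomials of fixed degree and dimension, Renegar (1992) needs a number of arithmetic operations that grows like $\log\log(1/\epsilon)$. Rational exponents reduce to this case, with a degree that grows with their denominators. Pébay et al. (2009) allow real exponents and obtain operation counts polynomial in $N$, in $\log\log(1/\epsilon)$ and in the logarithm of a condition number, for one generalized polynomial with at most $N+2$ terms on the positive orthant. Analytic functions can be optimized by Taylor truncation followed by real quantifier elimination, as Kawamura et al. (2012) do in one variable. In $N$ variables this device costs $(\log(1/\epsilon))^{O(N)}$, and the truncated series alone has a length whose exponent grows with $N$. General exact methods for real exponents rely on a consistency oracle (Gabrielov and Vorobjov 2004) or on Schanuel's conjecture (Macintyre and Wilkie 1996).

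We show that the exponent of $\log(1/\epsilon)$ can be taken to be $1+o(1)$ in every dimension. Fix a bound $s$ on the size of (P), including its exponents and its box, and suppose the denominators do not vanish on the feasible set. Then (P) can be solved within $\epsilon$, in the objective and in the constraints, with a bounded number of nodes and $O(B\log^2B)$ bit operations. Here $B$ is as in the abstract. Both bounds are uniform over all instances of size at most $s$, however degenerate. To our knowledge, no quasi-linear bound was known for (P) with real exponents. The bound is optimal up to the factor $\log^2B$, and any improvement would speed up the fastest known evaluation of $2^\gamma$. The result concerns the dependence on accuracy; we do not claim a good dependence on $s$.

The algorithm eliminates one variable at a time and uses several known ideas. Projection by discriminants, followed by lifting, comes from cylindrical decomposition (Collins 1975; McCallum 1993). Writing an analytic family as a finite combination and dividing by the largest coefficient is the device of Denef and van den Dries (1988). Weierstrass polydiscs were combined with Pfaffian bounds by Binyamini and Novikov (2017). We also use the smallness of the set of near-critical values (Yomdin 1983) and the control of an analytic function by its valency (Roytwarf and Yomdin 1997). Our notion of approximate solution is that of $\delta$-complete decision procedures (Gao et al. 2012). What we add is a way to perform the elimination without deciding whether any transcendental quantity is zero, at the cost of a bounded number of evaluations of the exponential function.

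Section 2 reduces (P) to a sampling problem and develops the analytic tools. Section 3 states the algorithm and proves the main result, Theorem 2. Section 4 contains three examples, and Section 5 some closing remarks.

## 2 Sampling problem and its analytic preparation

Real data are given by their binary expansions, and reading the first $b$ digits of a number costs $O(b)$ bit operations. The *length* of a rational vector is its total number of bits. We put $E(b)=b\log_2^2(2b)$ and $Q_r=[-r,r]$. Four published results will be used.

**Fact 1** (Khovanskii 1991; Wilkie 1999; Berarducci and Servi 2004) The structure $(\mathbb R,+,\cdot,<,\exp,\arctan)$ is o-minimal. From a first-order formula $\Phi(z,w)$ in its language one can compute a bound, valid for all $w$, on the number of connected components of $\{z\mid\Phi(z,w)\}$.

**Fact 2** (Brent 1976; Pan 2002; Harvey and van der Hoeven 2021) On fixed compact subsets of their domains, the arithmetic operations, the complex exponential and the real logarithm can be computed within $2^{-b}$ in $O(E(b))$ bit operations. The same holds for all zeros of a monic polynomial of fixed degree with zeros in the unit disc, using $O(b)$ digits of its coefficients.

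**Fact 3** (Schottky's theorem; Ahlfors 1938) If $\varphi$ is holomorphic in $|z|<1$ and omits $0$ and $1$, then $\ln^+|\varphi(z)|\le3(7+\ln^+|\varphi(0)|)$ for $|z|\le1/2$.

**Fact 4** (van den Dries 1986) Let a real function $w(t)$ be first-order definable in the real field with restricted analytic functions. If $w(t)\to0$ as $t\downarrow0$, then $w(t)=O(t^\varrho)$ for some $\varrho>0$.

### 2.1 Reduction to a sampling problem

The input of the algorithm includes two integers.

**Assumption 1** Integers $s\ge2$ and $L\ge1$ are given such that:

(a) $N$, $p$, $M$, the number of terms of each generalized polynomial, and the absolute values of all exponents and of all $\ln\underline x_i,\ln\overline x_i$ are at most $s$;

(b) all coefficients, including the $a_j$, have absolute value at most $2^L$, and $|d_j(x)|\ge2^{-L}$ for every $j$ and every feasible $x$.

Such integers exist whenever no denominator vanishes at a feasible point. We parametrize $X$ by $y\in Q_1^N$ through

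$$x_i(y)=\underline x_i^{(1-y_i)/2}\,\overline x_i^{(1+y_i)/2}.$$

Let $\epsilon\in(0,1)$. An *$\epsilon$-solution* of (P) is either a correct statement that (P) is infeasible, or a rational point $y\in Q_1^N$ and a rational number $V$ such that $x=x(y)$ satisfies

$$d_j(x)\ne0\ \ \forall j,\qquad g_k(x)\le\epsilon\ \ \forall k,\qquad h(x)\le v^*+\epsilon,\qquad |V-h(x)|\le\epsilon. \tag{1}$$

Throughout, $B=L+\lceil\log_2(1/\epsilon)\rceil+4$.

Let $f$ be a continuous real function on $Q_2^n$. A finite set $S\subset Q_2^n$ of rational points is a *$\delta$-sample* for $f$ if every $y\in Q_1^n$ with $|f(y)|\ge\delta$ is joined to a point of $S$ by a path in $Q_2^n$ on which $f$ has no zero.

For an integer $c\ge1$, let

$$F_c(\theta,y)=\sum_{t=1}^cP_t(y)\exp\langle\gamma_t,y\rangle,\qquad y\in\mathbb C^N.$$

Here the $P_t$ are polynomials of degree at most $c$, and $\theta$ lists their coefficients and the coordinates of the $\gamma_t$. Let $\Theta_c$ be the box on which all coordinates of $\theta$ lie in $[-c,c]$.

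**Theorem 1** *Under Assumption 1 there is an integer $c$, computable from $s$, with the following property. In $O(E(B))$ bit operations one can find rational $\theta\in\Theta_c$ and $\delta\in(0,1]$, of length $O(B)$, such that any $\delta$-sample $S$ for $F_c(\theta,\cdot)$ yields an $\epsilon$-solution of* (P). *If the points of $S$ have length at most $b$, where $b\ge B$, this last step takes $O((1+|S|)E(b))$ bit operations. All implied constants depend only on $s$.*

*Proof* Put $\tau=2^{-B}$. Call a quantity *moderate* if its absolute value is at most $\tau^{-c'}$ for an integer $c'$ computable from $s$. The integers $c_1,c_2,c_3$ below are also computable from $s$.

As functions of $y$, the functions $a_jn_j$, $d_j$ and $g_k$ are sums of at most $s$ terms $\beta\exp\langle\gamma,y\rangle$, with $|\gamma_i|\le s^2$ and $|\beta|\le4^Le^{s^3}$. Round all $\beta$ and $\gamma$ to $O(B)$ digits. Call the resulting functions $\tilde n_j,\tilde d_j,\tilde g_k$, and put

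$$\tilde h=\sum_j\tilde n_j/\tilde d_j,\qquad Z=\{y\in Q_1^N\mid|\tilde d_j(y)|\ge\tau/2\ \ \forall j\}.$$

We take enough digits to have

$$|\tilde g_k-g_k|\le\tau,\quad|\tilde d_j-d_j|\le\tau/4\ \text{ on }Q_1^N,\qquad|\tilde h-h|\le\tau\ \text{ on }Z. \tag{2}$$

The functions $\tilde g_k,\tilde d_j$ and their gradients are moderate on $Q_1^N$. The function $\tilde h$ and its gradient are moderate on $Z$.

Let $q_1,\dots,q_m$ be the functions $1-y_i^2$, $3\tau-\tilde g_k$ and $\tilde d_j^{\,2}-\tau^2$. On the open set $W=\{y\mid q_l(y)>0\ \forall l\}\subset Z$ define the barrier function

$$\psi=\tilde h+\mu\sum_{l=1}^m\frac1{q_l},\qquad\mu=\frac{\tau^{c_1+1}}m,$$

with $c_1\ge2$ to be chosen. Its sublevel sets are compact.

We first bound the near-critical values of $\psi$. For $\omega>0$ let

$$J=\{\psi(y)\mid y\in W,\ \|\nabla\psi(y)\|\le\omega\}.$$

For $v\in J$, let $\phi(v)$ be the lexicographically smallest point of the compact set $\{y\in W\mid\psi(y)=v,\ \|\nabla\psi(y)\|\le\omega\}$. If all numerical data, including $\tau,\mu,\omega$, are treated as parameters, then $\phi$ is defined by one of finitely many formulas determined by $s$. By Fact 1, $J$ is a finite union of points and intervals, and $\phi$ is $C^1$ off a finite set. Moreover, every level set of every coordinate $\phi_i$ has at most $\nu_0$ components, with $\nu_0\ge1$ computable from $s$.

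Since $|\phi_i|<1$, the area formula gives $\int_J|\phi_i'|\le2\nu_0$. Differentiating $\psi(\phi(v))=v$ gives $1\le\omega\sum_i|\phi_i'(v)|$. We choose $\omega=\tau/(2N\nu_0)$ and obtain

$$\operatorname{meas}J\le2N\nu_0\omega=\tau. \tag{3}$$

Suppose now that (P) is feasible. Let $x(y^*)$ be optimal and put $y^\circ=(1-\tau^{c_1})y^*$. We have $|\tilde d_j(y^*)|\ge15\tau$ and $\tilde g_k(y^*)\le\tau$. By the gradient bounds, we can fix $c_1$ so that the segment from $y^*$ to $y^\circ$ lies in $Z$ and $\tilde d_j,\tilde g_k,\tilde h$ vary by at most $\tau$ along it. Then $q_l(y^\circ)\ge\tau^{c_1}$ for all $l$, and $\psi(y^\circ)\le v^*+3\tau$.

Let $\hat y$ minimize $\psi$ on $W$. Then $\nabla\psi(\hat y)=0$ and $\mu/q_l(\hat y)\le\psi(y^\circ)-\tilde h(\hat y)$. Hence every $1/q_l(\hat y)$ is moderate.

Put $\Pi=\prod_lq_l\prod_j\tilde d_j$ and

$$f=\tau^{c_2}\,\Pi\cdot\Big(\omega^2\Pi^4-\sum_{i=1}^N(\Pi^2\partial_i\psi)^2\Big).$$

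The factor $\Pi^2$ clears all denominators of $\partial_i\psi$. Thus, for suitable $c$ and $c_2$, we have $f=F_c(\theta,\cdot)$ with $\theta\in\Theta_c$. The vector $\theta$ is obtained from the rounded data by a bounded number of rational operations, whether or not (P) is feasible. In the feasible case, $|f(\hat y)|=\tau^{c_2}\omega^2|\Pi(\hat y)|^5\ge\tau^{c_3}$ for a suitable $c_3$. We set $\delta=\tau^{c_3}$.

Let $S$ be a $\delta$-sample for $f$. If (P) is feasible, a path on which $f\ne0$ joins $\hat y$ to a point $y\in S$. No $q_l$ vanishes on this path, so it stays in $W$. On $W$ we have $f=\tau^{c_2}\Pi^5(\omega^2-\|\nabla\psi\|^2)$, so $\|\nabla\psi\|<\omega$ along the path. The values of $\psi$ on the path therefore form a subinterval of $J$. By (3),

$$y\in S\cap W,\qquad\tilde h(y)\le\psi(y)\le v^*+4\tau. \tag{4}$$

Evaluate $\tilde g_k$ and $|\tilde d_j|$ within $\tau/4$ at the points of $S\cap Q_1^N$. Keep the points at which the computed values are all at most $4\tau$ and at least $3\tau/4$, respectively. Every point of $S\cap W$ is kept. By (2), every kept point lies in $Z$ and satisfies $d_j\ne0$ and $g_k\le6\tau$.

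If no point is kept, (P) is infeasible by (4). Otherwise evaluate $\tilde h$ within $\tau$ at the kept points, and return a point with the smallest computed value $V$. Then $V\le v^*+5\tau$, and $|V-h|\le2\tau$ at that point. Since $7\tau\le\epsilon$, conditions (1) hold. □

### 2.2 Residue expressions

We need a class of functions that contains $F_c$ and is closed under the elimination of a variable. Let $\Delta$ and $D$ be the closed discs in $\mathbb C$ with center $0$ and radii $1$ and $3$.

An *expression* is a finite formula built by the rules below. It denotes a holomorphic function $f$ on an open set $\operatorname{dom}f\subset\mathbb C^n$.

(E1) Polynomials with rational coefficients, and $\exp z$, are expressions defined everywhere.

(E2) Sums, products and partial derivatives of expressions are expressions. So is the result of substituting a polynomial map with rational coefficients into an expression. The domains are the natural ones.

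(E3) If $f(w,t)$ and $G(w,t)$ are expressions, where $t$ is a single variable, then so is

$$\operatorname{Res}(f,G)(w)=\frac1{2\pi i}\oint_{|t|=1}\frac{f(w,t)}{G(w,t)}\,dt.$$

Its domain consists of those $w$ for which $f$ and $G$ are defined on $\{w\}\times\Delta$ and $G(w,\cdot)$ has no zero on the unit circle.

Expressions commute with complex conjugation, so they are real at real points.

In this subsection, $K$ denotes a compact set that is semialgebraic over $\mathbb Q$. Induction on the rules, using quadrature in (E3) and Cauchy's formula for derivatives, gives the following. If $K\subset\operatorname{dom}f$, this inclusion can be verified in finite time, and a closed neighborhood of $K$ in $\operatorname{dom}f$ can be found. The function $f$ and its derivatives can then be evaluated uniformly on $K$ to any accuracy. In particular, a true strict upper or lower bound for $|f|$ on $K$ can be verified in finite time.

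One can also write down a formula in the language of Fact 1 that defines $f|_K$. For (E1), sine and cosine on bounded intervals are definable from $\arctan$. Rule (E2) clearly preserves definability. In (E3), the number of zeros $t_j$ of $G(w,\cdot)$ in $\Delta$, counted with multiplicity, has a computable bound on $K$ by the argument principle. The integral equals $\sum_jb_{j1}$, where the $b_{jk}$ are the unique numbers for which

$$f/G-\sum_{j,k}b_{jk}(t-t_j)^{-k}$$

is bounded on $\Delta\setminus\{t_j\}_j$. This is a first-order condition.

Let $G$ be as in (E3), and let $w$ range over a connected subset of $\operatorname{dom}\operatorname{Res}(1,G)$. Then $G(w,\cdot)$ has a constant number $d$ of zeros in $\Delta$. The monic polynomial $P_G(w,t)$ with these zeros is the *Weierstrass polynomial* of $G$. Its coefficients are expressions, because the power sums of the zeros are $\operatorname{Res}(t^k\partial_tG,G)$.

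Weierstrass division also stays within the class. Suppressing $w$, we have

$$f=qG+r\qquad(|t|<1), \tag{5}$$

where

$$r(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{f(z)}{P_G(z)}\,\frac{P_G(z)-P_G(t)}{z-t}\,dz,\qquad q(t)=\frac1{2\pi i}\oint_{|z|=1}\frac{f(z)-r(z)}{G(z)(z-t)}\,dz.$$

Here $r$ is a polynomial in $t$ of degree less than $d$, and $q$ and the coefficients of $r$ are expressions.

**Lemma 1** *Given an expression $f$ and $K\subset\operatorname{dom}f$, one can construct a procedure that computes $f(w)$ within $2^{-b}$, for any $w\in K$, from $O(b)$ digits of $w$ in $O(E(b))$ bit operations. The constants depend only on $f$ and $K$.*

*Proof* Call a function with such a procedure *fast*. We use induction on the expression, for all $K$ at once. Fact 2 settles (E1), sums, products and substitutions. A partial derivative is approximated by a difference quotient with step $2^{-b-O(1)}$, using values with $2b+O(1)$ digits on a neighborhood of $K$.

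Consider $\operatorname{Res}(f,G)$. After splitting $K$ into finitely many pieces, we may assume that the degree $d$ of $P_G$ is constant. If $d=0$, the integral vanishes, so let $d\ge1$. Find rational numbers $r_0<r_1<1$ such that the zeros of $P_G$ lie in $|t|\le r_0$ for all $w\in K$.

First let $r<r'\le1$, and let $\varphi(w,t)$ be holomorphic near $K\times\{|t|\le r'\}$ and fast on this set. For monic polynomials $P$ of a fixed degree, with zeros in $|t|\le r$, put

$$I(\varphi,P)=\frac1{2\pi i}\oint_{|t|=r'}\frac{\varphi(w,t)}{P(t)}\,dt.$$

We claim that this is a fast function of $(w,P)$. Approximate the zeros of $P$ by Fact 2. Move the approximations by $O(2^{-b})$ to dyadic points $t_j$ whose mutual distances are at least $2^{-b}$. The integral is Lipschitz in the coefficients of $P$, so it differs by $O(2^{-b})$ from

$$\sum_j\varphi(w,t_j)\Big/\prod_{k\ne j}(t_j-t_k).$$

The denominators are at least $2^{-O(b)}$ in modulus, so $O(b)$ digits suffice to evaluate this sum. This proves the claim.

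Next we show that the coefficients of $P_G$ are fast. They solve the system

$$I(t^jG,P)=0,\qquad j=0,\dots,d-1, \tag{6}$$

in the $d$ lower coefficients of $P$, where we take $(r,r')=(r_1,1)$. The Jacobian matrix of (6) has entries $-I(t^{j+k}G,P^2)$. By the claim, the system and its Jacobian are fast.

Write $G=\Gamma P_G$, where $\Gamma$ has no zero in $\Delta$. Suppose the Jacobian at $P=P_G$ annihilates the coefficient vector of a polynomial $T$ of degree less than $d$. Then $\oint t^jT\Gamma/P_G\,dt=0$ for $j<d$. Reducing $t^j$ modulo $P_G$ gives the same equation for all $j\ge0$. Hence $T\Gamma/P_G$ has no pole in $\Delta$, so $P_G$ divides $T$, and $T=0$.

The Jacobian is therefore nonsingular at $P_G$. Its inverse has a computable bound on $K$, and so do the second derivatives of (6) near $P_G$. Newton's method thus converges quadratically, uniformly on $K$, from any starting point within a computable distance of $P_G$. Such a point is found in bounded time by quadrature of the power sums. We double the working precision at each Newton step, as in Brent (1976). The total cost is $O\big(\sum_{2^j\le2b}E(2^j)\big)=O(E(b))$.

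Finally, for $|t|\le r_1$, Cauchy's formula expresses $\Gamma(w,t)$ as $I(G,P)$ with $P(z)=(z-t)P_G(w,z)$. So $\Gamma$ is fast there. By the minimum principle, $|\Gamma|\ge2^{-d}\min_{|t|=1}|G|$, so $f/\Gamma$ is fast as well. The claim with $(r,r')=(r_0,r_1)$ now applies to $\operatorname{Res}(f,G)=I(f/\Gamma,P_G)$. □

A *family in $n$ variables* is a pair $(F,\Theta)$, where $\Theta\subset\mathbb R^m$ is a compact rational box and $F(\theta,y)$ is an expression defined on $\Theta\times D^n$. For example, $(F_c,\Theta_c)$ is a family in $N$ variables.

The next lemma certifies, from boundedly many values, that a member of a family is uniformly small.

**Lemma 2** *Given a family $(F,\Theta)$, one can compute a finite set $Y\subset Q_3^n$ of rational points and an integer $\Lambda\ge1$ such that*

$$\max_{y\in Q_2^n}|F(\theta,y)|\le\Lambda\max_{y\in Y}|F(\theta,y)|\qquad\forall\,\theta\in\Theta.$$

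*Proof* Fix $\theta\in\Theta$, and fix all coordinates of $y\in D^n$ but one. Let $\varphi$ be the resulting function on $D$. By definability and Fact 1, we can compute an integer $\nu_1\ge1$, independent of these choices, such that $\varphi$ is constant or takes each value at no more than $\nu_1$ points of $D$.

Put $\rho=1/(4\nu_1+2)$ and $r_j=2+(2j+1)\rho$ for $j=0,\dots,2\nu_1$. Let $A=\max_j|\varphi(r_j)|$.

Suppose $\varphi$ is not constant. Then $A>0$, and $\varphi/A$ takes a value in $\{0,1\}$ at no more than $2\nu_1$ points. It therefore omits both values in one of the $2\nu_1+1$ disjoint annuli $\big||z|-r_j\big|<\rho$. Start at the corresponding point $r_j$, where $|\varphi/A|\le1$, and go around the circle $|z|=r_j$ in at most $40/\rho$ steps of length at most $\rho/2$. Fact 3, applied at each step, gives $|\varphi|\le\Lambda_1A$ on this circle, with $\Lambda_1\ge1$ computable from $\nu_1$. By the maximum principle the same bound holds for $|z|\le2$.

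This bound is trivially true for constant $\varphi$. Applying it to each coordinate in turn proves the lemma with $Y=\{r_0,\dots,r_{2\nu_1}\}^n$ and $\Lambda=\lceil\Lambda_1\rceil^n$. □

Members of a family may be arbitrarily small, or identically zero. The following version of the finiteness argument of Denef and van den Dries (1988) allows us to normalize them within the class of expressions.

**Lemma 3** *Let $n\ge1$ and $\theta_0\in\mathbb R^m$, and let $F$ be an expression defined on $\{\theta_0\}\times D^n$. There are rational points $z_1,\dots,z_I\in Q_1^n$, with $I\ge1$, and expressions $U_1,\dots,U_I$ such that, near $\{\theta_0\}\times D^n$,*

$$F(\theta,y)=\sum_{i=1}^IU_i(\theta,y)F(\theta,z_i). \tag{7}$$

*They can be chosen so that $\big(U_i(\theta,z_j)\big)_{i,j}$ is the identity matrix.*

*Proof* We prove (7) for vectors $F$ of expressions, with scalar $U_i$, by induction on $m$.

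For a given $m$, the vector case follows from the scalar case by induction on the number of components. Indeed, choose $U_i,z_i$ for the first component. Then

$$F'=F-\sum_iU_iF(\theta,z_i)$$

has first component zero, so it has a representation $F'=\sum_jU_j'F'(\theta,z_j')$. Substituting the definition of $F'(\theta,z_j')$ gives a representation of $F$.

Now let $F$ be scalar. If $F$ vanishes near $\{\theta_0\}\times D^n$, there is nothing to prove. Otherwise, by the identity theorem, there is a rational $z_0\in Q_1^n$ such that $G(\theta)=F(\theta,z_0)$ has a nonzero germ at $\theta_0$. If $m=0$, we take $U=F/G$, noting that $1/G=\operatorname{Res}(1,Gt)$.

Let $m\ge1$. Choose a rational direction in which the lowest homogeneous part of $G$ at $\theta_0$ does not vanish. After a rational affine change of parameters, we may write $\theta=(\theta',t)$ and $\theta_0=(\theta_0',t_0)$ with the following properties: $|t_0|<1$, the function $F$ is defined on $\{\theta_0'\}\times\Delta\times D^n$, and $G(\theta_0',\cdot)$ has no zero on the unit circle. By (5),

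$$F(\theta,y)=q(\theta,y)G(\theta)+\sum_{j<d}r_j(\theta',y)t^j.$$

Apply the induction hypothesis to the vector $(r_j)_j$. It gives $r_j(\theta',y)=\sum_iV_i(\theta',y)r_j(\theta',z_i)$ for all $j$. Hence

$$F(\theta,y)=\Big(q(\theta,y)-\sum_iV_i(\theta',y)q(\theta,z_i)\Big)F(\theta,z_0)+\sum_iV_i(\theta',y)F(\theta,z_i),$$

which has the form (7).

For the last assertion, merge repeated points, and add a point with $U_i=0$ if the list is empty. Take rational polynomials $\ell_j$ with $\ell_j(z_j)=1$ and $\ell_j(z_k)=0$ for $k\ne j$. Replace $U_i$ by

$$U_i(\theta,y)+\ell_i(y)-\sum_j\ell_j(y)U_i(\theta,z_j).$$

The new functions have the required values at the $z_j$. Equation (7) at $y=z_j$ shows that the replacement preserves (7). □

### 2.3 Atlases

Let $(F,\Theta)$ be a family in $n\ge1$ variables. An *atlas* for it consists of a rational number $\eta\in(0,1]$ and finitely many patches.

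A *patch* consists of a compact rational box $\Theta'\subset\mathbb R^m$, rational points $z_1,\dots,z_I\in Q_1^n$, expressions $U_1,\dots,U_I$, and finitely many charts. For a patch we write

$$\xi=(\theta,\alpha)\in\mathbb R^{m+I},\qquad H(\xi,y)=\sum_{i=1}^I\alpha_iU_i(\theta,y).$$

A *chart* consists of a compact rational box $\Xi\subset\mathbb R^{m+I}$, an invertible rational affine map $y=A(u,t)$ with $u\in\mathbb R^{n-1}$ and $t\in\mathbb R$, and an integer $\nu\ge0$ with $\nu+1\le1/\eta$.

We impose four conditions.

(A1) The boxes $\Theta'$ cover $\Theta$. For each patch, $F$ and the $U_i$ are defined on $\Theta'\times D^n$, and $|F|<1/\eta$ and $\sum_i|U_i|<1/\eta$ on $\Theta'\times Q_2^n$.

(A2) For each patch, the sets $\Xi\times A(Q_1^n)$ of its charts cover $\Theta'\times\{\|\alpha\|_\infty=1\}\times Q_1^n$. Each chart satisfies $A(Q_2^{n-1}\times Q_1)\subset Q_2^n$.

(A3) For each chart, $G(\xi,u,t)=H(\xi,A(u,t))$ is defined on $\Xi\times D^{n-1}\times\Delta$. On this set $|\partial_tG|<1/\eta$, and $|G|>\eta$ where $|t|=1$.

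By (A3), the Weierstrass polynomial $P(\xi,\lambda,u,t)$ of $G-\lambda$ is defined for $(\xi,\lambda,u)\in\Xi\times Q_\eta\times D^{n-1}$. Let $R(\xi,\lambda,u)$ be its discriminant, with $R=1$ if the degree is at most $1$. Then $(R,\Xi\times Q_\eta)$ is a family in $n-1$ variables. The last condition concerns this family.

(A4) For each chart, $|\partial_\lambda^\nu R|>\eta$ on $\Xi\times Q_\eta\times Q_1^{n-1}$.

The *defect* of a patch is

$$e(\theta,y)=F(\theta,y)-\sum_iU_i(\theta,y)F(\theta,z_i).$$

An atlas is *exact* if each defect vanishes on its set $\Theta'\times D^n$. We leave exactness out of the definition of an atlas because the algorithm has no means of verifying it.

**Lemma 4** *The atlases of a family in $n\ge1$ variables can be effectively enumerated, and at least one of them is exact.*

*Proof* The candidates are finite objects. The covering and inclusion conditions on rational polytopes are decidable. The remaining conditions are domain inclusions and strict inequalities on compact sets, which can be verified in finite time when true. Interleaving the verifications of all candidates gives the enumeration.

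For existence, apply Lemma 3 at every point of $\Theta$. By compactness, finitely many boxes $\Theta'$ cover $\Theta$, each with a representation (7) on $\Theta'\times D^n$. Fix one of them, and take a point $(\xi_0,y_0)$ of $\Theta'\times\{\|\alpha\|_\infty=1\}\times Q_1^n$.

Since $H(\xi_0,z_j)=\alpha_j$, the function $H(\xi_0,\cdot)$ has a nonzero germ at $y_0$. There is therefore a nonzero rational vector $v$, with $\|v\|_\infty\le1/2$, such that $H(\xi_0,y_0+tv)\ne0$ for $|t|=1$.

For complex $(\xi,\lambda,y)$ near $(\xi_0,0,y_0)$, let $R_0(\xi,\lambda,y)$ be the discriminant of the Weierstrass polynomial of $H(\xi,y+tv)-\lambda$. The function $t\mapsto H(\xi_0,y_0+tv)$ has finitely many critical values on $\Delta$. Hence $R_0(\xi_0,\cdot,y_0)$ has a finite order of vanishing $\nu\ge0$ at $\lambda=0$.

Choose a compact complex neighborhood of $(\xi_0,0,y_0)$, of radius at most $1/2$, on which $|\partial_\lambda^\nu R_0|$ and $\min_{|t|=1}|H(\xi,y+tv)|$ are bounded away from zero. Complete $v$ to an invertible rational matrix $(T\ v)$, and put

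$$A(u,t)=y_1+\rho Tu+tv.$$

Take first a small rational $\rho>0$, and then a rational $y_1$ close to $y_0$. We can arrange that $y_1+\rho TD^{n-1}$ lies in the chosen neighborhood of $y_0$ and that $y_0$ is interior to $A(Q_1^n)$. Let $\Xi$ be a small rational box with $\xi_0$ in its interior. Since $R(\xi,\lambda,u)=R_0(\xi,\lambda,y_1+\rho Tu)$, this chart satisfies (A3), (A4) and the inclusion in (A2) for all small $\eta$.

By compactness, finitely many such charts give the cover required in (A2). One sufficiently small $\eta$ serves all patches and charts. □

## 3 Branch and project algorithm and its convergence

A *node* is a tuple $(F,\Theta,\theta,\delta)$, where $(F,\Theta)$ is a family in $n$ variables and $\theta\in\Theta$ and $\delta\in(0,1]$ are rational. Its task is to return a $\delta$-sample for $F(\theta,\cdot)$. A node is deleted if its function is certified to be small. Otherwise the function is normalized, and the node branches over charts and over a few small levels. Each child has one variable fewer.

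**Branching rule:**

Suppose an atlas, a patch and a vector $\xi$ have been selected, and put $\kappa=\eta^2\delta/8$. For every chart of the patch with $\xi\in\Xi$, and every $\lambda\in\{\pm\kappa,\pm2\kappa,\dots,\pm(\nu+1)\kappa\}$, create the child

$$\big(R,\ \Xi\times Q_\eta,\ (\xi,\lambda),\ \eta(\kappa/2)^\nu\big).$$

This is a node, because $|\lambda|\le\kappa/\eta=\eta\delta/8$.

**Algorithm statement:**

**Step 0** Form the root $(F_c,\Theta_c,\theta,\delta)$ given by Theorem 1. Process it, and recursively every other node, by Steps 1–4. A node with $n=0$ simply returns the single point of $\mathbb R^0$.

**Step 1** Run through the atlases of $(F,\Theta)$ in the order given by Lemma 4. For each atlas, take the first patch with $\theta\in\Theta'$, and put $\zeta=\eta^3\delta^2/128$. Obtain $Y$ and $\Lambda$ from Lemma 2 for the family $(e,\Theta')$, and evaluate $e(\theta,\cdot)$ on $Y$ within $\zeta/(2\Lambda)$. Select the first atlas for which all computed values have modulus at most $\zeta/(2\Lambda)$.

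**Step 2** Compute rational numbers $\beta_i$ with $|\beta_i-F(\theta,z_i)|\le\eta\zeta$, and let $\sigma=\max_i|\beta_i|$. If $\sigma<\eta\delta/2$, delete the node and return the empty set. Otherwise put $\xi=(\theta,\beta/\sigma)$.

**Step 3** Create the children by the branching rule, and process them.

**Step 4** For every child and every point $u$ that it returns, approximate the zeros of $P(\xi,\lambda,u,\cdot)$ within $\eta\kappa/2$. Project the real parts of the approximations onto $[-1,1]$. Return all points $A(u,t)$ for which $t$ is $0$ or one of these projections.

**Step 5** Convert the set returned by the root into an answer for (P), as in Theorem 1.

All evaluations of expressions use the procedures of Lemma 1. We first analyze a single node.

**Lemma 5** *Every node returns a $\delta$-sample for $F(\theta,\cdot)$. Moreover, each family $(F,\Theta)$ has a constant $C$ with the following property. If $\theta$ and $\delta$ have length at most $b$, the node has at most $C$ descendants, returns at most $C$ points of length at most $Cb$, and uses at most $CE(b)$ bit operations, including those of its descendants.*

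*Proof* We use induction on $n$. The case $n=0$ is trivial, so let $n\ge1$.

We begin with the cost. By Lemma 4, an exact atlas occurs in the enumeration at a position that depends only on $(F,\Theta)$. It passes the test in Step 1 for every $\theta$ and $\delta$. Thus only a fixed finite set of atlases is ever examined. Generating these atlases, their sets $Y$ and their evaluation procedures takes bounded time.

Consequently the number of children is bounded, and their families belong to a fixed finite set. Their parameters and tolerances have length $O(b)$, so the induction hypothesis applies to them with a common constant. The remaining work consists of boundedly many rational operations, evaluations of fixed expressions, and root approximations of bounded degree, all with $O(b)$ digits. Lemma 1 and Fact 2 give the stated bounds.

We turn to correctness. The selected atlas need not be exact, but Step 1 and Lemma 2 give $|e(\theta,\cdot)|\le\zeta$ on $Q_2^n$. With (A1), this yields

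$$\Big|F(\theta,y)-\sum_i\beta_iU_i(\theta,y)\Big|\le2\zeta\le\delta/2\qquad\forall\,y\in Q_2^n. \tag{8}$$

Let $y_0\in Q_1^n$ satisfy $|F(\theta,y_0)|\ge\delta$. By (8) and (A1), $\sigma/\eta\ge\delta/2$, so the node is not deleted. Condition (A1) also gives $\sigma\le2/\eta$, and hence

$$|H(\xi,y_0)|\ge\frac\delta{2\sigma}\ge\frac{\eta\delta}4. \tag{9}$$

At any point $y\in Q_2^n$ with $|H(\xi,y)|\ge\kappa/2$, inequality (8) gives

$$|F(\theta,y)|\ge\frac{\sigma\kappa}2-2\zeta\ge\frac{\eta^3\delta^2}{32}-\frac{\eta^3\delta^2}{64}>0.$$

It therefore suffices to join $y_0$ to a returned point by a path in $Q_2^n$ on which $|H(\xi,\cdot)|\ge\kappa/2$. We assume $H(\xi,y_0)>0$; the other case is symmetric.

By (A2), there is a chart with $\xi\in\Xi$ and $y_0=A(u_0,t_0)$ for some $(u_0,t_0)\in Q_1^n$. Consider the $\nu$-th finite difference of $R(\xi,\cdot,u_0)$ on the points $\kappa,2\kappa,\dots,(\nu+1)\kappa$. By the mean value theorem and (A4), its modulus exceeds $\eta\kappa^\nu$. The absolute values of its coefficients sum to $2^\nu$. So one of these points $\lambda$ satisfies

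$$|R(\xi,\lambda,u_0)|\ge\eta(\kappa/2)^\nu.$$

By the induction hypothesis, a path in $Q_2^{n-1}$ on which $R(\xi,\lambda,\cdot)\ne0$ joins $u_0$ to a point $u_1$ returned by the corresponding child. Along this path, the real polynomial $P(\xi,\lambda,u,\cdot)$ has only simple zeros, all in the open unit disc. Its real zeros are therefore constant in number and vary continuously. They are exactly the solutions of $G(\xi,u,t)=\lambda$ in $[-1,1]$. Also $G(\xi,u_0,t_0)>\lambda$, by (9).

If there are no real zeros, then $G>\lambda$ on the product of the path with $[-1,1]$. Within this set we can move from $(u_0,t_0)$ to $(u_1,0)$.

Otherwise, first move $t$ from $t_0$ to a nearest real zero, keeping $u=u_0$. On the way, $G\ge\lambda$. Then follow this zero along the path to a point $(u_1,t_1)$, with $G=\lambda$ throughout. Step 4 returns a point $A(u_1,t_2)$ with $t_2\in[-1,1]$ and $|t_2-t_1|\le\eta\kappa/2$. By (A3), we have $G\ge\lambda-\kappa/2\ge\kappa/2$ on the segment from $t_1$ to $t_2$.

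In both cases, the image of the path under $A$ lies in $Q_2^n$ by (A2) and has the required property. □

We can now state the main result.

**Theorem 2** *Suppose that* (P) *satisfies Assumption 1.*

(i) (*Fixed tolerance*) *There is a constant $C(s)$, depending only on $s$, such that for every $\epsilon\in(0,1)$ the algorithm returns an $\epsilon$-solution after generating at most $C(s)$ nodes and performing at most*

$$C(s)\,B\log^2B,\qquad B=L+\lceil\log_2(1/\epsilon)\rceil+4,$$

*bit operations.*

(ii) (*Vanishing tolerance*) *Let* (P) *be feasible, with set of global minimizers $X^*$. Let $x^l$ be the point returned for $\epsilon_l=2^{-2^l}$, $l=1,2,\dots$. There are $C',\varrho>0$, depending on the instance, such that*

$$\operatorname{dist}(x^l,X^*)+|h(x^l)-v^*|\le C'\,2^{-\varrho2^l}\qquad\forall\,l.$$

*Thus the error tends to zero R-quadratically, with at most $C(s)$ nodes per stage, and every accumulation point is a global minimizer.*

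(iii) (*Exact feasibility*) *Suppose in addition that $v^*=\inf\{h(x)\mid x\in X,\ g_k(x)<0\ \forall k\}<\infty$. Then repeated use of the algorithm finds and certifies a feasible point $x$ with $h(x)\le v^*+\epsilon$. This takes $O(\log B)$ nodes and $O(B\log^2B)$ bit operations, with constants depending on the instance.*

*Proof* (i) For given $s$, the family at the root is one of finitely many, since $N\le s$ and $c$ is determined by $s$. Its parameter and tolerance have length $O(B)$. By Lemma 5, the tree has boundedly many nodes, and the root returns a $\delta$-sample of bounded cardinality, with points of length $O(B)$, in $O(E(B))$ bit operations. Theorem 1 turns this sample into an $\epsilon$-solution at a cost of the same order.

(ii) Put $X_t=\{x\in X\mid g_k(x)\le t\ \forall k\}$. By compactness, $|d_j|\ge2^{-L-1}$ on $X_t$ for all small $t>0$. For these $t$ define

$$w(t)=\max\{\operatorname{dist}(x,X^*)+|h(x)-v^*|\ \mid\ x\in X_t,\ h(x)\le v^*+t\}.$$

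As $t\downarrow0$, every limit of points admitted in this maximum is feasible and optimal. Hence $w(t)\to0$. The generalized polynomials are analytic near $X$, so Fact 4 gives $w(t)=O(t^\varrho)$ for some $\varrho>0$. By (1), the error of $x^l$ is at most $w(\epsilon_l)$ for all large $l$. Enlarging $C'$ covers the remaining stages.

(iii) At stage $l$, run the algorithm with tolerance $\epsilon_l$ on (P) and on the problem with constraints $g_k+\epsilon_l\le0$. The second problem satisfies Assumption 1 with $s+1$ and $L$.

Suppose both runs return points, say $x^l$ and $\tilde x^l$, with values $V_l$ and $\tilde V_l$. By (1), $\tilde x^l$ is feasible for (P), and

$$V_l-2\epsilon_l\le v^*\le h(\tilde x^l)\le\tilde V_l+\epsilon_l.$$

We may round $\epsilon$ down to a power of $2$. Stop with $\tilde x^l$ as soon as $\tilde V_l-V_l+3\epsilon_l\le\epsilon$. The displayed inequalities certify the answer.

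Let $v(t)$ be the optimal value under the constraints $g_k+t\le0$. The additional hypothesis implies that $v(t)$ is finite for small $t>0$ and tends to $v^*$ as $t\downarrow0$. In particular, both runs return points for all large $l$. By Fact 4, after decreasing $\varrho$ so that also $\varrho\le1$, we have $v(t)-v^*=O(t^\varrho)$.

Now $\tilde V_l\le v(\epsilon_l)+2\epsilon_l$, and $V_l\ge v^*-O(\epsilon_l^\varrho)$ by (ii). The stopping test is therefore met at a stage with $2^l=O(B)$. Summing the bounds of (i) over the stages completes the proof. □

## 4 Examples

We have not implemented the algorithm. The following examples, treated by hand, compare Theorem 2 with the original method and show why it takes the form it does.

*Example 1* The algorithm of Shen and Yuan (2007) has no node bound independent of $\epsilon$. Take $N=p=1$, $a_1=1$, $n_1(x)=d_1(x)=x$ and $X=[1,e]$. With exact range bounds, their equivalent problem is

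$$\min\ e^{y_3-y_2}\quad\text{s.t.}\quad e^{y_1}-e^{y_3}\le0,\quad e^{y_2}-e^{y_1}\le0,\quad y\in[0,1]^3.$$

Its optimal value is $1$. Their relaxation replaces exponentials with positive coefficients by tangents, and those with negative coefficients by secants.

Consider any subbox containing a cube $[a,a+w]^3$, and put $m=a+w/2$ and $\zeta=w^2/48$. At $m-\zeta$, the secant for $e^{y_3}$ exceeds the function by at least $\frac12\cdot\frac w4\cdot\frac w2=w^2/16$. On the other hand, $e^m-e^{m-\zeta}\le3\zeta=w^2/16$. So $(m,m,m-\zeta)$ is feasible for the relaxation, and the lower bound of the box is at most $e^{-\zeta}\le1-w^2/96$.

Every dyadic diagonal cube with $w^2>96\epsilon$ must therefore be generated and split. For $\epsilon<1/96$, this requires at least $\epsilon^{-1/2}/20$ iterations.

*Example 2* The tolerance in the constraints cannot be removed from Theorem 2(i). Consider

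$$\min\ x\quad\text{s.t.}\quad(2-x)\big((x-1)^2+a\big)\le0,\quad x\in[1/2,2].$$

The feasible set is $\{1,2\}$ for $a=0$, and $\{2\}$ for $a>0$. An algorithm that stops for $a=0$ has read finitely many digits of the data, so it gives the same answer for some $a>0$. If $\epsilon<1$, this answer cannot be feasible and $\epsilon$-optimal in both cases. Some hypothesis such as the one in Theorem 2(iii) is thus necessary for exact feasibility.

*Example 3* For $\gamma\in[1,2]$, the minimum of $x^\gamma$ over $[2,3]$ is $2^\gamma$. These instances satisfy Assumption 1 with $s=2$ and $L=1$, and an $\epsilon$-solution determines $2^\gamma$ within $2\epsilon$. Any algorithm must therefore read $\Omega(\log(1/\epsilon))$ digits of $\gamma$. A bound $o(B\log^2B)$ in Theorem 2(i) would compute $2^\gamma$ faster than Fact 2 does, and Fact 2 is the best bound known to us for this task.

## 5 Concluding remarks

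For instances of bounded size whose denominators do not vanish on the feasible set, solving (P) to $B$ digits, in the sense of (1), has the same order of bit cost as the fastest known evaluation of one of its terms. The number of nodes does not depend on the tolerance, even when the minimizers are degenerate or not isolated. No sign condition on the numerators or denominators is required.

The limitation of the result is the constant $C(s)$. It depends on where the first exact atlases occur in their enumerations, and we have neither estimated it nor shown it to be computable. The algorithm does not need to know it, since its answers are correct for any atlas that passes Step 1. Finding an explicit bound for $C(s)$, and replacing the enumeration by a direct construction, remain open.
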